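# Online Fair Allocation When Only the Marginals Are Stable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gollapudi and Panigrahi give nearly optimal online algorithms for max-min, max-sum and hybrid objectives when requests are i.i.d. They explain this assumption by the stability of each provider's marginal bid distribution. We determine how much stability such guarantees need. In our model requests are independent, the joint distribution of the bids of any $k$ of the $n$ providers is known and constant over time, and higher correlations drift arbitrarily. All ratios are taken in the limit of many small requests.

For $k\le\sqrt n$, the best max-min competitive ratio is $\Theta(k/\sqrt n)$ when the algorithm, like theirs, is told the optimal value. For $k=o(\sqrt n)$, the best max-sum ratio is $1-1/e+o(1)$, as for adversarial input. For both objectives, ratio $1-\epsilon$ first becomes possible at $k=(1+o(1))\sqrt{2n\ln(1/\epsilon)}$, provided $\epsilon\to0$ and $\ln(1/\epsilon)=o(n)$. This threshold also holds for the hybrid objective with attainable targets and penalty coefficient $\alpha$, with $\epsilon/(1+\alpha)$ in place of $\epsilon$.

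## 1. INTRODUCTION

An online market assigns each arriving request to one of its providers. Gollapudi and Panigrahi [9] give every provider a budget and a revenue target, and study objectives that reward fairness, revenue, or both. Their theorems assume i.i.d. requests. Their justification for this assumption is weaker: although the distribution of whole bid vectors is too large to learn, each provider's marginal is steady, and can be estimated and used for planning.

Steady marginals and a steady distribution are different conditions.

- In advertising, two campaigns may each match a constant share of the traffic, while competing for the same users in the morning and for different users at night.
- In an information market, the demand for every catalog and the overlap of every pair of catalogs may be constant, while the share of queries that nobody can answer changes.

We ask whether the guarantees of [9] can be extended to such markets. Call an input *$k$-stable* if every $k$ providers have a constant joint bid distribution. The case $k=1$ is the informal justification in [9], and the case $k=n$ is the i.i.d. model. We show that the transition between the two occurs when $k$ is of order $\sqrt n$.

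### 1.1 Contributions

All results concern the large-market limit, with the stable marginals known to the algorithm. We make no claims about running time.

1. For MAX-MIN, no online algorithm has ratio above $5k/\sqrt n$, even with 0/1 bids and equal targets. For $k\le\sqrt n$, we give an algorithm with ratio $k/(30\sqrt n)$ when the optimal value is known (Theorem 1).
2. If the allocation rule must be planned from the marginals alone, the best MAX-MIN ratio is $\Theta(\min\{1,k^2/n\})$, even on i.i.d. input (Theorem 6).
3. For MAX-SUM, no online algorithm has ratio above $1-1/e+3(k^2/n)^{1/3}$ (Theorem 7).
4. For all three objectives, assuming attainable targets for HYBRID, we find the $k$ needed for ratio $1-\epsilon$, including its leading constant, in the range stated in the abstract (Theorem 8 and Corollary 9).

### 1.2 Related Work

In large markets, i.i.d. or random-order input allows ratios close to 1 [7, 8, 9, 10]. For adversarial input the best ratios are $1/n$ for MAX-MIN [10] and $1-1/e$ for MAX-SUM [14]. Our hard inputs borrow two patterns from that literature: shared requests followed by private ones [10], and the triangular instance [12, 14]. Neither pattern has stable marginals in its usual form.

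The closest input model is the adversarial stochastic model of Devanur, Jain, Sivan and Wilkens [8]. Their distributions also change over time. They compete with the optimum of the worst distribution, or with stronger benchmarks given advice about each distribution. Balseiro, Lu and Mirrokni [2] treat corrupted, ergodic and periodic inputs, which are conditions on the whole request distribution.

Other work predicts each agent's total value [3] or multiset of values [15], without requiring stability over time. Our division of the requests into a greedy half and a reserved half follows Banerjee, Gkatzelis, Gorokh and Jin [3]. We know of no earlier bounds for $k$-stable inputs.

The scale $\sqrt n$ comes from approximate inclusion–exclusion. Linial and Nisan [13] showed that, for $k\le\sqrt n$, intersections of at most $k$ events determine the probability of a union of $n$ events within a factor $\Theta(n/k^2)$. Error $\epsilon$ requires order $\Theta(\sqrt{n\log(1/\epsilon)})$ [6, 11]. Lemma 2 restates known constructions from [13] and from Bogdanov, Mande, Thaler and Williamson [5], in the language of indistinguishable distributions [4]. Discrete Chebyshev polynomials, which we use in Lemma 4, serve a related purpose in [1].

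These results compare the optima of two distributions with the same marginals. Combining such a comparison with the worst-distribution guarantee of [8] leads only to a ratio of order $k^2/n$. Theorem 1 shows that the correct online ratio is the square root of this.

### 1.3 Problem Formulation

A *market* has a set $D$ of at most $n$ providers, targets and budgets $0<T_i\le B_i$, and a finite set of nonnegative bid values. It also prescribes the joint bid distribution of every set of at most $k$ providers, where $k\ge1$. Let $\mathcal M$ be the set of distributions of bid vectors that have these marginals. We assume it is nonempty.

An *input* is a sequence $\mu_1,\dots,\mu_m\in\mathcal M$. The bid vector $b_j=(b_{ij})_{i\in D}$ of request $j$ is drawn independently from $\mu_j$. The algorithm knows the market and $m$. On seeing $b_j$, it assigns the request irrevocably or discards it.

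We measure money per request. If provider $i$ receives the set $Q(i)$, then
$$R_i=\frac1m\sum_{j\in Q(i)}b_{ij},\qquad P_i=\min(R_i,B_i).$$
The objectives of [9] are:

- MAX-MIN: $\min_i P_i/T_i$.
- MAX-SUM: $\sum_iP_i$.
- HYBRID: $\sum_i\bigl(P_i-\alpha\max(T_i-P_i,0)\bigr)$, where $\alpha\ge0$.

Each is a concave, nondecreasing, Lipschitz function $F$ of $R$. An algorithm has *ratio* $\rho$ if, in every market, $\mathbb E[\mathrm{ALG}]\ge\rho\,\mathbb E[\mathrm{OPT}]-o(1)$ as $m\to\infty$, uniformly over inputs. Here OPT is the hindsight optimum.

A *rule* $\pi$ gives a request with bids $b$ to provider $i$ with probability $\pi_i(b)$, where $\sum_i\pi_i(b)\le1$. Put $R_i(\pi,\mu)=\mathbb E_\mu[b_i\pi_i(b)]$, and define
$$\mathcal R(\mu)=\{R(\pi,\mu):\pi\text{ a rule}\},\qquad \mathcal R^*=\bigcup_{\mu\in\mathcal M}\mathcal R(\mu).$$
Both sets are polytopes, as one sees by taking $\mu(b)$ and $\mu(b)\pi_i(b)$ as variables. Both are closed downward in the nonnegative orthant.

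Let $\bar\mu=\frac1m\sum_j\mu_j$ and $\mathrm{opt}=\max_{v\in\mathcal R(\bar\mu)}F(v)$. The expected revenue vector of any allocation procedure, even an offline one, lies in $\mathcal R(\bar\mu)$. To see this, let $\pi_i(b)$ be the probability that a uniformly chosen request goes to $i$, given that its bids are $b$. Conversely, applying a rule independently to all requests gives revenues with variance $O(1/m)$. Hence
$$\mathrm{opt}-o(1)\le\mathbb E[\mathrm{OPT}]\le\mathrm{opt},$$
and we use opt as the benchmark. The targets are *attainable* if $T\in\mathcal R(\bar\mu)$.

## 2. THE MAX-MIN PROBLEM

**Assumption.** As in [9], the algorithm is told $c_{\rm OPT}=\mathrm{opt}$.

**THEOREM 1.** *For $1\le k\le\sqrt n$ and known $c_{\rm OPT}$, the best ratio for MAX-MIN lies between $k/(30\sqrt n)$ and $5k/\sqrt n$. The impossibility holds with 0/1 bids and equal, attainable targets.*

The proof uses one tool for the adversary and one for the algorithm. We state them here and prove them in the appendix. The first lets the adversary remove supply from a group of providers without changing their marginals.

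**LEMMA 2** (after [5, 13]). *For $1\le k<a$, there are permutation-invariant distributions ON and OFF on $\{0,1\}^a$ with the same $k$-wise marginals, such that ON never produces the zero vector and OFF produces it with probability*
$$\delta\ge\max\Bigl\{1-\frac{k^2}{a},\ 2\Pr\Bigl[\mathrm{Bin}(a,\tfrac12)<\frac{a-k}2\Bigr]\Bigr\}.$$

We call this pair a *switch* of size $a$. Equality of $k$-wise marginals is preserved by mixtures, independent products, and copying or rescaling coordinates. In each construction below, all settings of the switches therefore give distributions in the same class $\mathcal M$.

The second tool turns a revenue vector that is possible under *some* distribution in $\mathcal M$ into a guarantee under *all* of them. Let $\gamma(a)$ be the largest value of $q(0)$ over polynomials $q$ of degree at most $k-1$ whose values on $\{0,\dots,a-1\}$ are nonnegative and sum to at most 1.

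**LEMMA 3.** *If $v\in\mathcal R^*$ has at most $a$ nonzero coordinates, there is a rule $\pi$ with $R(\pi,\mu)\ge\gamma(a)v$ for every $\mu\in\mathcal M$.*

The rule ranks the providers by weighted bids and serves the one in position $x+1$ with probability $q(x)$. Because $q$ has low degree, every provider's expected revenue depends only on the stable marginals.

**LEMMA 4.** *We have $\gamma(a)\ge k^2/(k^2+4a)$. If $k\ge3\sqrt a$, then also*
$$1-\gamma(a)\le2\exp\bigl(-(k-2\sqrt a)^2/(2a)\bigr).$$

### 2.1 A Hard Market

We first prove the impossibility in Theorem 1. We may assume $\sqrt n/k\ge5$. Put $g=\lfloor\sqrt n/k\rfloor$ and $a=gk^2$, and arrange $ga\le n$ providers in $g$ rows and $a$ columns.

Take switches $0,1,\dots,g$ of size $a$. A switch that is off produces a nonzero vector with probability at most $1/g$. Each request picks a uniformly random switch and draws $x$ from it.

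- For switch 0, every provider in column $s$ bids $x_s$.
- For switch $h\ge1$, the provider in row $h$ and column $s$ bids $x_s$, and all other rows bid 0.

In the first half of the input, only switch 0 is on. In the second half, switch 0 and one other switch $h^*$ are off, and the rest are on. In each half, each switch supplies an expected fraction $w=1/(2g+2)$ of the $m$ requests. Set $T_i=B_i=w/a$.

The targets are attainable, so $c_{\rm OPT}=1$. Give each first-half request of switch 0 to a random positive bidder in row $h^*$. Give each second-half request of a switch that is on to a random positive bidder. By symmetry, everyone earns $w/a$ in expectation.

Now fix an online algorithm. Its total expected revenue in the first half is at most $w+g\cdot w/g=2w$. That half does not depend on $h^*$, so we can choose $h^*$ to be a row that earns at most $2w/g$ in expectation during it. In the second half, both switches that reach this row are off, so it earns at most $2w/g$ more.

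The targets of the row sum to $w$. The expected minimum of $P_i/T_i$ is therefore at most $4/g\le5k/\sqrt n$. ∎

### 2.2 The DEADLINE Algorithm

Applying Lemma 3 to all providers gives a ratio of order $k^2/n$. To do better, we apply it only to providers who can no longer wait, and use greedy allocation to keep their number small. If the goal is ratio $r$, greedy allocation leaves $O(nr)$ such providers at a time. Lemma 3 then gives each of them about $k^2/(nr)$, which equals $r$ when $r=k/\sqrt n$.

Let $c^*=\max_{\mathcal R^*}F$. Uniformly random allocation shows that $c^*/n\le c_{\rm OPT}\le c^*$, and we may assume $c^*>0$. Divide provider $i$'s bids and budget by $c_{\rm OPT}T_i$. In these units $\mathbf 1\in\mathcal R(\bar\mu)$ and all budgets are at least 1. All bids are at most a constant $b_{\max}\ge1$ that depends only on the market.

Put $r=k/(30\sqrt n)$, and call a provider *needy* while her revenue is below $r$. Choose an integer $L$ with $2^{L-1}>b_{\max}$. For $\ell=0,\dots,L$, *window* $\ell$ starts when $\lfloor2^{-\ell}m\rfloor$ requests remain and ends when $\lfloor2^{-\ell-1}m\rfloor$ remain. Let $U_\ell$ be the needy set at its start, and $U_{L+1}$ the needy set after the last window.

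In window $\ell$ the algorithm does the following.

1. Choose a smallest $A_\ell\subseteq U_\ell$ such that $2^{\ell-1}\mathbf 1_{U_\ell\setminus A_\ell}\in\mathcal R^*$.
2. If $2^{\ell-2}\mathbf 1_{A_\ell}\in\mathcal R^*$, let $\pi^\ell$ be the rule that Lemma 3 gives for this vector. Otherwise let $\pi^\ell$ be arbitrary.
3. Toss a fair coin for each request. On heads, give it to the needy provider with the highest bid, if anyone is needy. On tails, apply $\pi^\ell$.

Requests after the last window are assigned arbitrarily.

### 2.3 Analysis of the DEADLINE Algorithm

**LEMMA 5.** *With probability $1-o(1)$, $|A_\ell|\le5nr$ for all $\ell$.*

We first derive the theorem from this lemma.

**PROOF OF THEOREM 1.** It remains to analyze the algorithm. We show by induction that, with probability $1-o(1)$,
$$2^{\ell-2}\mathbf 1_{U_\ell}\in\mathcal R^*\qquad(\ell=0,\dots,L+1).\tag{1}$$
The case $\ell=0$ follows from $\mathbf 1\in\mathcal R^*$.

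Condition on a history up to the start of window $\ell$ in which (1) holds and $|A_\ell|\le5nr=k\sqrt n/6$. The test in step 2 then succeeds. If $A_\ell$ is nonempty, Lemma 4 and $k\le\sqrt n$ give
$$\gamma(|A_\ell|)\ge\frac{k^2}{k\sqrt n+\frac23k\sqrt n}=18r.$$
Each provider in $A_\ell$ thus has expected revenue from this window's tails at least
$$\tfrac12\cdot2^{-\ell-1}\cdot18r\cdot2^{\ell-2}-O(1/m)=\tfrac98r-O(1/m).$$
The variance is $O(1/m)$, so with probability $1-o(1)$ all these providers reach $r$. Then $U_{\ell+1}\subseteq U_\ell\setminus A_\ell$, and step 1 gives (1) for $\ell+1$. The number of windows does not depend on $m$, so the failure probabilities sum to $o(1)$.

No point of $\mathcal R^*$ has a coordinate above $b_{\max}$. Hence (1) for $\ell=L+1$ forces $U_{L+1}=\emptyset$. ∎

**PROOF OF LEMMA 5.** Take a rule $\pi^*$ with $R(\pi^*,\bar\mu)=\mathbf 1$, and let
$$z^\ell=\frac1m\sum_{j\text{ before window }\ell}R(\pi^*,\mu_j).$$
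Let $H_\ell$ be the set of heads requests before window $\ell$. By Chebyshev's inequality, with probability $1-o(1)$, all $i$ and $\ell$ satisfy
$$\frac1m\sum_{j\in H_\ell}b_{ij}\pi_i^*(b_j)\ge\frac{z_i^\ell}2-\frac r8.\tag{2}$$

When a request $j\in H_\ell$ arrived, all of $U_\ell$ was needy. Its winning bid was therefore at least $\sum_{i\in U_\ell}b_{ij}\pi^*_i(b_j)$. On the other hand, a provider receives heads requests only while needy. For large $m$, she earns at most $r+b_{\max}/m\le9r/8$ from them. Summing (2) over $U_\ell$ now gives
$$\sum_{i\in U_\ell}z_i^\ell\le2\Bigl(\frac{9nr}8+\frac{nr}8\Bigr)=\frac{5nr}2.$$
So $A=\{i\in U_\ell:z_i^\ell>1/2\}$ has at most $5nr$ elements.

The vector $\mathbf 1-z^\ell$ is the expected revenue of $\pi^*$ on the remaining requests, so it lies in $2^{-\ell}\mathcal R^*$. It dominates $\frac12\mathbf 1_{U_\ell\setminus A}$. Thus $A$ is a candidate in step 1, and $|A_\ell|\le|A|$. ∎

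The analysis also works with an underestimate of $c_{\rm OPT}$ by a factor of at most two, losing that factor. If $c_{\rm OPT}$ is unknown, a random guess among the values $c^*2^{-s}$, $0\le s\le\lceil\log_2n\rceil$, therefore costs a factor $O(\log n)$.

### 2.4 Planning from the Marginals

Call an algorithm a *plan* if it chooses its rule for every request, possibly at random, before any request arrives. A plan sees each bid vector in full, but knows the distribution only through the marginals. The dual-training algorithms of [7, 9] are not plans, because they train on whole bid vectors. The next theorem shows that this difference matters.

**THEOREM 6.** *The best MAX-MIN ratio of a plan lies between $k^2/(k^2+4n)$ and $8k^2/n$. The impossibility holds on i.i.d. inputs with 0/1 bids and known $c_{\rm OPT}$.*

**PROOF.** For the guarantee, choose $v\in\mathcal R^*$ maximizing $F$, and apply the rule of Lemma 3 to every request. By monotonicity and concavity, for each of the three objectives,
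$$\mathbb E[\mathrm{ALG}]\ge F(\gamma(n)v)-o(1)\ge\gamma(n)\,\mathrm{opt}+(1-\gamma(n))F(0)-o(1).\tag{3}$$
For MAX-MIN, $F(0)=0$, and Lemma 4 applies. This plan does not use $c_{\rm OPT}$.

For the impossibility we use Markov's polynomial inequality: $|p'(0)|\le(2k^2/t)\max_{[0,t]}|p|$ whenever $\deg p\le k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[0,t]$ with
$$\|\omega\|\le2k^2/t,\qquad\int p\,d\omega=p'(0)\quad(\deg p\le k),\tag{4}$$
where $\|\cdot\|$ is total variation.

Write $\mathcal B_z$ for the law of independent Bernoulli($z$) bits, $[x]$ for the unit mass at $x$, and $e_i$ for the $i$th unit vector. Take $t=1/2$, and define measures on $\{0,1\}^n$ by
$$\beta(x)=\int\mathcal B_z(x)\,d|\omega|(z),\qquad\tau_i(x)=\int\mathcal B_z(x)\frac{x_i-z}{1-z}\,d\omega(z).$$
Then $|\tau_i|\le\beta$ pointwise and $\|\beta\|\le4k^2$.

Let $|S|\le k$. The integral of $\prod_{s\in S}x_s$ against $\tau_i$ is $\int z^{|S|}d\omega$ if $i\in S$, and 0 otherwise. By (4), it equals 1 for $S=\{i\}$ and 0 for every other such $S$. So $\tau_i$ and $[e_i]-[0]$ have the same moments up to order $k$. With $Z=n+\|\beta\|$, the probability distributions
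$$\mu^{(i)}=\frac1Z\Bigl([0]+\sum_{s\ne i}[e_s]+\beta+\tau_i\Bigr),\qquad i=1,\dots,n,$$
therefore share their $k$-wise marginals.

Set all targets and budgets to $1/Z$. They are attainable under $\mu^{(i)}$. Each $s\ne i$ takes the requests $e_s$. Provider $i$, whose mean bid is at least $1/Z$, takes every request on which she bids. Thus $c_{\rm OPT}=1$.

Let $\pi$ be the plan's rule, averaged over time and over its random choices. Then
$$\sum_iR_i(\pi,\mu^{(i)})\le\frac2Z\sum_x\beta(x)\sum_i\pi_i(x)\le\frac{8k^2}Z.$$
For some $i$, i.i.d. input from $\mu^{(i)}$ gives provider $i$ at most $8k^2/n$ of her target in expectation. ∎

## 3. THE MAX-SUM PROBLEM

Mehta, Saberi, Vazirani and Vazirani [14] obtain ratio $1-1/e$ on every request sequence as the ratio of bids to budgets tends to zero. Stability of order $o(\sqrt n)$ does not improve this constant.

**THEOREM 7.** *No online algorithm for MAX-SUM has ratio above $1-1/e+3(k^2/n)^{1/3}$, even with 0/1 bids and equal budgets.*

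**PROOF.** We may assume $(n/k^2)^{1/3}\ge3$. Put $g=\lfloor(n/k^2)^{1/3}\rfloor$ and $a=g^2k^2$. Take $g$ rows of $a$ providers, each with budget $1/(ga)$. Every row has its own switch. On each request, all rows draw their bids independently from their switches.

The input has $g$ equal phases. Initially all switches are on. After each phase, a uniformly random switch among those still on is turned off permanently. Giving each phase to the row turned off at its end shows that $\mathrm{opt}=1$.

The probability that a request has a positive bid from a row that is off is at most $gk^2/a=1/g$. Rows therefore earn at most $1/g$ in total expectation while off.

Fix $s\ge t$. Given everything through the last request of phase $t$, each of the $g-t+1$ rows that are on is equally likely to be the $s$th row turned off. So the expected revenue of that row while on is at most
$$\frac1g\sum_{t=1}^s\frac1{g-t+1}\le\frac1g\ln\frac1{1-s/g}.$$
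Its budgets sum to $1/g$. The function $f(x)=\min\{1,-\ln(1-x)\}$ increases from 0 to 1 on $[0,1]$ and has integral $1-1/e$. By Jensen's inequality,
$$\mathbb E[\mathrm{ALG}]\le\frac1g\sum_{s=1}^gf(s/g)+\frac1g\le1-\frac1e+\frac2g.$$
Some fixed order of the rows satisfies the same bound, and $2/g\le3(k^2/n)^{1/3}$. ∎

## 4. THE HYBRID PROBLEM

The HYBRID optimum can be negative, in which case a ratio says little.

**Assumption.** For HYBRID, we consider only inputs with attainable targets. This gives $\mathrm{opt}\ge\sum_iT_i$.

The results of this section also cover MAX-MIN and MAX-SUM, without this assumption. For those objectives, read $\alpha=0$. The results hold whether or not the algorithm is told opt.

**THEOREM 8.** *Let $\rho$ be the best ratio for MAX-MIN, for MAX-SUM, or for HYBRID with attainable targets. Then*
$$\frac1{12}\Pr\Bigl[\mathrm{Bin}(n-2,\tfrac12)<\frac{n-2-k}2\Bigr]\le\frac{1-\rho}{1+\alpha}\le2\exp\Bigl(-\frac{(k-2\sqrt n)^2}{2n}\Bigr).$$
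*The first inequality holds for $k\le n-3$, and the second for $k\ge3\sqrt n$.*

**COROLLARY 9.** *Put $\Lambda=\ln((1+\alpha)/\epsilon)$. If $\Lambda\to\infty$ and $\Lambda=o(n)$, the least $k$ that allows ratio $1-\epsilon$ in Theorem 8 is $(1+o(1))\sqrt{2n\Lambda}$.*

**PROOF.** The value $k=\lceil\sqrt{2n(\Lambda+1)}+2\sqrt n\rceil$ suffices. For $\sqrt n\ll k\ll n$, the standard moderate deviation estimate says that the binomial probability in Theorem 8 is $\exp(-(1+o(1))k^2/(2n))$. For any fixed $\theta\in(0,1)$, it thus eventually exceeds $12e^{-\Lambda}$ at $k=\lfloor\theta\sqrt{2n\Lambda}\rfloor$, and hence at every smaller $k$. ∎

To obtain the correct constant, the hard market must use switches that span almost all providers. We let two additional providers compete for the requests on which this large group does not bid.

**PROOF OF THEOREM 8.** In every case $F(0)\ge-\alpha\cdot\mathrm{opt}$. So (3) gives ratio $1-(1+\alpha)(1-\gamma(n))$, and Lemma 4 proves the second inequality.

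For the first, take two special providers 1 and 2, and a group $G$ of $n-2$ providers. Take three switches of size $n-2$, labeled $\{1,2\}$, $\{1\}$ and $\{2\}$. Each request picks one uniformly and draws $x$ from it. The group bids $2x$. A special provider bids 1 if she belongs to the label, and 0 otherwise. Call the request *spare* if $x=0$.

In the first half, only switch $\{1,2\}$ is off. In the second half, only switch $\{h\}$ is off, for some $h\in\{1,2\}$. Let $h'$ be the other special provider. Each half contains $um$ spare requests in expectation, where $u=\delta/6$.

Give each special provider target and budget $u$. Give each member of $G$ target and budget $2(1-2u)/(n-2)$. These targets are attainable: give first-half spare requests to $h'$, second-half spare requests to $h$, and every other request to a random positive bidder in $G$. The targets sum to $\Sigma=2-2u\le2$.

Fix an online algorithm. One special provider earns at most $u/2$ in expectation from first-half spare requests. Choose $h$ so that this provider is $h'$. She bids 0 on all later spare requests.

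Let $z$ be her expected revenue from requests that are not spare. Then $G$ earns at most $2(1-2u-z)$ in expectation. Adding the shortfalls of $h'$ and $G$ gives
$$\mathbb E\sum_i(T_i-P_i)\ge\Bigl(\frac u2-z\Bigr)+2z\ge\frac\delta{12}\ge\frac\delta{24}\Sigma.$$

Since budgets equal targets, the HYBRID objective is $\Sigma-(1+\alpha)\sum_i(T_i-P_i)$, and its optimum is $\Sigma$. Its ratio is therefore at most $1-(1+\alpha)\delta/24$. MAX-SUM is the case $\alpha=0$. For MAX-MIN, the optimum is 1 and $\min_iP_i/T_i\le\sum_iP_i/\Sigma$. Substituting the second bound on $\delta$ from Lemma 2 completes the proof. ∎

## 5. CONCLUSIONS

The near-optimal guarantees of [9] do not extend to markets in which only individual bids, or bids of small groups, are stable. They extend once the stable order is much larger than $\sqrt n$, and a rule planned in advance then suffices.

Below that order the two objectives behave differently. The best fairness ratio grows linearly with $k$, while the best revenue ratio stays at $1-1/e+o(1)$. We leave open the exact size of this $o(1)$ term, and whether ignorance of $c_{\rm OPT}$ costs more than a constant factor in Theorem 1.

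## APPENDIX

**Proof of Lemma 2.** Suppose a signed measure $\psi$ on $\{0,1\}^a$ has $\psi(0)>0$ and annihilates all polynomials of degree at most $k$. Its positive and negative parts have equal mass. Normalize them and permute the coordinates at random. This gives OFF and ON respectively, with $\delta=\psi(0)/\|\psi^+\|$. We construct two such measures and take the better one.

For the first bound, assume $\kappa=k^2/a<1$ and take $\omega$ from (4) with $t=1$. Since $\int d\omega=0$, its positive and negative parts each have mass at most $k^2$. If $f$ has degree at most $k$, so does $p(z)=\mathbb E_{\mathcal B_z}f$, and $p'(0)=\sum_i(f(e_i)-f(0))$. Hence
$$\psi=[0]-\frac1a\sum_i[e_i]+\frac1a\int\mathcal B_z\,d\omega(z)$$
annihilates $f$. We have $\psi(0)\ge1-\kappa$, and the positive mass elsewhere is at most $\kappa$. Thus $\delta\ge1-\kappa$.

For the second bound we use the construction of [5]. Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, let $H$ be the number of sets $S$ with $|S|<(a-k)/2$, and put
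$$\psi=\chi_{\{1,\dots,a\}}\Bigl(\sum_{|S|<(a-k)/2}\chi_S\Bigr)^2.$$
Every character in the expansion of $\psi$ has degree above $k$. Also $\psi(0)=H^2$, and $\|\psi\|=2^aH$ by orthogonality. So $\delta=2H/2^a$. ∎

**Proof of Lemma 3.** Let $v\in\mathcal R(\mu_0)$ with $\mu_0\in\mathcal M$, let $A$ be the support of $v$, and let $q$ attain $\gamma(a)$.

For $y\in\mathbb R_{\ge0}^A$, order $A$ by decreasing $y_ib_i$, breaking ties by index. Let $N_i(b)$ count the providers before $i$. Set $\pi_i^y(b)=q(N_i(b))$ for $i\in A$, and $\pi_i^y(b)=0$ otherwise. This is a rule, because the $N_i$ are distinct elements of $\{0,\dots,a-1\}$.

The count $N_i$ is a sum of indicators, each depending on $b_i$ and one other bid. Since $\deg q\le k-1$, the function $b_iq(N_i(b))$ is a sum of functions of at most $k$ bids. Therefore $u^y=R(\pi^y,\mu)$ is the same for all $\mu\in\mathcal M$. Evaluating it at $\mu_0$ and keeping only the first position in the order gives
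$$\langle y,u^y\rangle\ge q(0)\,\mathbb E_{\mu_0}\max_{i\in A}y_ib_i\ge q(0)\langle y,v\rangle.\tag{5}$$

There are finitely many rules $\pi^y$, so $C=\mathrm{conv}\{u^y\}-\mathbb R^A_{\ge0}$ is closed and convex. If $q(0)v\notin C$, a strictly separating hyperplane has a nonnegative normal $y$, which contradicts (5). So some convex combination of the $u^y$ dominates $q(0)v$. The same combination of the rules $\pi^y$ is the required rule. ∎

**Proof of Lemma 4.** We first construct, for each integer $d\ge1$, a polynomial $p_d$ of degree below $d$ with
$$p_d(0)=1,\qquad\sum_{x=1}^{a-1}p_d(x)^2\le\frac1{e^{d^2/a}-1}.\tag{6}$$
For $d\ge a$, take a polynomial vanishing on $1,\dots,a-1$. So assume $d<a$.

Let $\Delta$ be the forward difference. The discrete Chebyshev polynomials $t_j(x)=j!\,\Delta^j\bigl[\binom xj\binom{x-a}j\bigr]$, for $0\le j<a$, have degree $j$ and are orthogonal on $\{0,\dots,a-1\}$. Their norms [16, §2.8] and their values at zero are
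$$\sum_xt_j(x)^2=\frac{a\prod_{s=1}^j(a^2-s^2)}{2j+1},\qquad|t_j(0)|=\prod_{s=1}^j(a-s).$$
The corresponding orthonormal polynomials $\varphi_j$ therefore satisfy
$$\varphi_j(0)^2=\frac{2j+1}{a+j}\lambda_j=\lambda_j-\lambda_{j+1},\qquad\text{where }\lambda_j=\prod_{s=0}^{j-1}\frac{a-1-s}{a+s}.$$

Put $K=\sum_{j<d}\varphi_j(0)\varphi_j$. Then $K(0)=\sum_xK(x)^2=1-\lambda_d$. For $p_d=K/K(0)$, the sum in (6) equals $\lambda_d/(1-\lambda_d)$. Each factor of $\lambda_d$ has the form $(1-u)/(1+u)\le e^{-2u}$, with $u=(2s+1)/(2a-1)$. So $\lambda_d\le e^{-d^2/a}$, which proves (6).

For the first bound of the lemma, take $d=\lceil k/2\rceil$. The polynomial $p_d^2$ has degree at most $k-1$ and equals 1 at zero. Its values on $1,\dots,a-1$ sum to at most $a/d^2\le4a/k^2$. Normalizing gives $\gamma(a)\ge k^2/(k^2+4a)$.

For the second bound, put $s=\lceil\sqrt a\rceil$ and $d=k-2s+2$, so that $d\ge k-2\sqrt a\ge\sqrt a$. Let
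$$\eta=(e^{d^2/a}-1)^{-1/2}\le\sqrt2\,e^{-d^2/(2a)}.$$
The polynomial $p_s^2\,(p_d+\eta)$ has degree at most $k-1$. By (6), it is nonnegative on $\{0,\dots,a-1\}$ and at least 1 at zero, and its other values there sum to at most $2\eta/(e-1)$. Normalizing gives
$$1-\gamma(a)\le\frac{2\eta}{e-1}\le2\exp\Bigl(-\frac{(k-2\sqrt a)^2}{2a}\Bigr).\qquad∎$$
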